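\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\vA}{{\bf A}}\newcommand{\vB}{{\bf B}}\newcommand{\vC}{{\bf C}}
\newcommand{\vE}{{\bf E}}\newcommand{\vG}{{\bf G}}\newcommand{\vH}{{\bf H}}
\newcommand{\vI}{{\bf I}}\newcommand{\vL}{{\bf L}}\newcommand{\vM}{{\bf M}}
\newcommand{\vP}{{\bf P}}\newcommand{\vQ}{{\bf Q}}\newcommand{\vU}{{\bf U}}
\newcommand{\vV}{{\bf V}}\newcommand{\vW}{{\bf W}}\newcommand{\vX}{{\bf X}}
\newcommand{\vY}{{\bf Y}}\newcommand{\vZ}{{\bf Z}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{{\rm op}}\newcommand{\tr}{{\rm tr}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Sparse Reduced-rank Varying-Coefficient Regression: Polynomial-time Estimation and a Sharp Low-degree Barrier}
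\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combining variable selection with a rank constraint leads to a nonconvex problem, and it is unclear how much of the statistical gain can actually be computed. We study this question for linear and varying-coefficient models with $n$ observations, $q$ responses, $s$ relevant predictors, rank $r$, $K$ spline basis functions and independent standard Gaussian errors. Under a sparse Riesz condition, we analyze a polynomial-time estimator without any assumption on signal strength. When $r\ll q\ll n$, its error exceeds the rate of exhaustive search by at most the contribution of those factors whose squared singular value is below $(1+\epsilon)\sqrt{nq}$. Conversely, consider bounded designs with nearly orthogonal rows, and let $s/r\gg D^3\sqrt{n/K}$ and $D^2\ll q$. We construct sparse factors of strength $(1-\epsilon)\sqrt{nq}$ that no polynomial of degree $D$ in the responses can estimate. For bounded rank, this identifies the price of computation, in the low-degree sense, as $r\sqrt{nq}$ with the exact constant, whenever that quantity dominates the rate of exhaustive search. For general $s\ge r$ and polylogarithmic degree, the price is $\min\{r\sqrt{nq},s\sqrt{Kq}\}$ up to logarithmic factors. The lower bound follows from a general inequality for spiked matrices whose factors may have dependent coordinates.

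\vspace{0.5cm}
\noindent\textbf{Short title:} A low-degree barrier in reduced-rank VC models
\end{abstract}

\section{Introduction}

Genetic studies often record many related phenotypes on each subject, together with far more markers than subjects. Lian and Ma (2013), for example, relate 15 phenotypes of 292 participants in the Framingham Heart Study to 32164 SNPs, and let the genetic effects vary with physical activity. Two kinds of structure help in such problems. Few markers matter, and their effects on the phenotypes pass through a few common factors. Each structure is easy to use once the other is known. When the individual effects are small and neither is known, it is not clear where an algorithm should start.

The statistical theory for the linear model is well developed. With $p$ predictors of which $s$ are relevant, $q$ responses and rank $r$, a search over subsets has total squared prediction error of order at most $r(q+s)+s\log p$, and this is essentially minimax (Bunea, She and Wegkamp, 2012; She, 2017). In practice one alternates between the two factors of the coefficient matrix (Bunea et al., 2012; Chen and Huang, 2012). Algorithms with near-optimal guarantees are available when the smallest nonzero singular value of the signal is large enough (Ma, Ma and Sun, 2020; Yu, Gupta and Kolar, 2020).

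Lian and Ma (2013) carried the method over to the varying-coefficient model
\begin{equation}\label{eq:model}
Y_i=\sum_{j=1}^p f_j(T_i)X_{ij}+\varepsilon_i\in\R^q,\qquad i=1,\ldots,n;
\end{equation}
see also He, Lian, Ma and Huang (2018). For bounded $s$ they showed that some local partial optimum of their criterion has the oracle property. They left open when the optimum reached by the algorithm is a global one. Behind this lies a question that does not depend on the criterion: when can an estimator with oracle accuracy be computed, and what is lost otherwise?

We answer this question for independent Gaussian errors, with polynomial-time algorithms on one side and lower bounds for low-degree polynomials on the other. Let $\theta_1\ge\cdots\ge\theta_r$ be the singular values of the $n\times q$ mean matrix. With $K$ basis functions and no approximation error, exhaustive search has rate $\psi=r(q+sK)+s\log p$. Under a sparse Riesz condition and for $r\ll q\ll n$, we show that one penalized regression on the principal components of the responses, followed by a refit, has error at most
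\[
(1+o_p(1))\Big(\sum_{i:\ \theta_i^2\le(1+\epsilon)\sqrt{nq}}\theta_i^2\Big)^{1/2}+O_p(\sqrt\psi).
\]
The principal components ignore the predictors, so one might expect that using sparsity would lower the threshold $\sqrt{nq}$. Our main result is that low-degree polynomials cannot lower it even by a constant factor. This holds for bounded designs with nearly orthogonal rows, as is typical when $p\gg n$, once each factor is spread over sufficiently more than $\sqrt{n/K}$ predictors. The polynomials may depend on the design in an arbitrary way. The resulting error $r\sqrt{nq}$ can exceed $\psi$ by a power of $n$. For smaller $s$, the term $s\sqrt{Kq}$ takes its place, up to logarithmic factors.

Computational gaps are known for sparse principal components, submatrix detection and sparse canonical correlation (Berthet and Rigollet, 2013; Ma and Wu, 2015; Gao, Ma and Zhou, 2017). These rest on the planted clique conjecture and do not identify constants. Low-degree bounds for the associated testing problems appear in Ding, Kunisky, Wein and Bandeira (2024) and Laha and Mukherjee (2023). Low-degree bounds for estimation were introduced by Schramm and Wein (2022), who expressed them through cumulants. The closest work to ours is Sohn and Wein (2025), who obtained sharp estimation thresholds for the spiked Wigner model and other models with independent latent coordinates. In regression, the latent factor is a sparse combination of the columns of a given design, so its coordinates are dependent. We handle this with a short induction that involves only the norms of the cumulant tensors of the factor.

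Section 2 presents the estimators and their error bounds. Section 3 gives the lower bounds. Section 4 works out two examples, and Section 5 discusses the scope of the results. All proofs are in the Appendices.

\section{Polynomial-time Estimation with Splines}

\subsection{Setup and Estimation Approach}

The design points $(T_i,X_{i1},\ldots,X_{ip})$, with $T_i\in[0,1]$, are treated as fixed. We write (\ref{eq:model}) as $\vY=\vM+\vE$, where all three matrices are $n\times q$. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_\op$ denotes the operator norm. The loss of an estimator $\hat\vM$ is $\|\hat\vM-\vM\|^2$.

Let $B_1,\ldots,B_K$ be the B-splines of a fixed order $m$ on equally spaced knots, normalized to sum to one. Define
\[
\vZ_j=\sqrt{K/n}\,\big(B_k(T_i)X_{ij}\big)_{i\le n,\,k\le K},\qquad \vZ=(\vZ_1,\ldots,\vZ_p).
\]
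A coefficient matrix $\vC$ consists of $p$ blocks $\vC_j$ with $K$ rows each. Linear regression is the case $m=K=1$.

For $J\subseteq\{1,\ldots,p\}$, let $\vP_J$ be the projection on the columns of $(\vZ_j)_{j\in J}$, and let $\vP_J^\perp=\vI-\vP_J$. The reduced-rank fit $\hat\vM_J$ is the best approximation of $\vP_J\vY$ of rank at most $r$. All our estimators have this form, and they differ in how $J$ is found. We put
\[
\lambda_0=\sqrt{rK+\log p},\qquad \tau=\sqrt{nq}.
\]

\subsection{Computational Algorithms}

The \emph{spectral estimator} is computed as follows.
\begin{enumerate}
\item Let $\hat\vA$ be the $q\times r$ matrix of leading orthonormal eigenvectors of $\vY^T\vY$.
\item Compute $\hat\vB\in\argmin_{\vB}\frac12\|\vY\hat\vA-\vZ\vB\|^2+\lambda\sum_j\|\vB_j\|$, and let $\hat J=\{j:\hat\vB_j\ne0\}$.
\item Return $\hat\vM_{\hat J}$.
\end{enumerate}
This is a variant of the procedure of Ma, Ma and Sun (2020). What is new is its analysis without a signal condition, down to the exact threshold.

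For variable selection, we iterate Step 2 as in the multi-stage relaxation of Zhang (2013). Start from $J_0=\emptyset$. At stage $t$, solve Step 2 with the blocks in $J_{t-1}$ unpenalized, and let $J_t$ be the set of blocks whose norm exceeds $\alpha\lambda$. Here $\alpha$ is a constant.

The \emph{stepwise estimator} is intended for small $s$. It is a batch form of forward regression (Wang, 2009). Start from $J=\emptyset$. In each round, add to $J$ the $s$ predictors $j\notin J$ with the largest values of $\|\vP_{J\cup\{j\}}\vY\|^2$. After $t_n$ rounds, call the resulting set $\check J$ and return $\hat\vM_{\check J}$.

These procedures use only eigendecompositions, least squares fits and convex programs of polynomial size.

\subsection{Asymptotic Analysis}

Limits are taken as $n\to\infty$ along an arbitrary sequence of models, in which $p,q,r,s$ and $K$ may all grow. We use the following conditions.
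\begin{itemize}
\item[(c1)] The entries of $\vE$ are independent $N(0,1)$. Also $1\le r\le q\le n/4$, $s\ge1$ and $p\to\infty$.
\item[(c2)] The rank of $\vM$ is at most $r$. There is a matrix $\vC$, with rows in the row space of $\vM$, such that $\|\vM-\vZ\vC\|\le b$ and $S=\{j:\vC_j\neq0\}$ has at most $s$ elements. We write
\[
\psi=r(q+sK)+s\log p+b^2 .
\]
\item[(c3)] There are constants $0<c_-\le c_+$ such that $c_-\|x\|^2\le\|\vZ x\|^2\le c_+\|x\|^2$ for every $x$ with at most $s^*$ nonzero blocks, where $s^*\le p$ and $s^*\lambda_0^2/\psi\to\infty$.
\item[(c4)] $r/q\to0$ and $q/n\to0$.
\end{itemize}
In (c2), $b$ is the spline approximation error. The requirement on the rows of $\vC$ is no restriction, because they can be projected on the row space of $\vM$. Condition (c3) is the sparse Riesz condition of Zhang and Huang (2008), and it implies $s^*/s\to\infty$. Condition (c4) is used only for the results at the exact threshold.

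Least squares over all matrices of rank at most $r$ with at most $s$ nonzero blocks has loss $O_p(\psi)$; see Lemma \ref{lem:refit}. This is our benchmark. The restriction $q\le n/4$ excludes nothing of interest, since for larger $q$ the truncated singular value decomposition of $\vY$ already has loss $O_p(rq)$.

\begin{thm}\label{thm:spectral} (Error of the spectral estimator)
Assume (c1)--(c3), and let $\lambda=c_\lambda\lambda_0$, where the constant $c_\lambda$ is sufficiently large in terms of $c_-$ and $c_+$. Then
\begin{equation}\label{eq:crude}
\|\hat\vM_{\hat J}-\vM\|^2=O_p(\psi+r\tau).
\end{equation}
If (c4) also holds, then for every fixed $\epsilon>0$,
\begin{equation}\label{eq:sharp}
\|\hat\vM_{\hat J}-\vM\|\le(1+o_p(1))\Big(\sum_{i:\ \theta_i^2\le(1+\epsilon)\tau}\theta_i^2\Big)^{1/2}+O_p(\sqrt\psi).
\end{equation}
\end{thm}

Just above $\tau$, the principal components are inconsistent and are only weakly correlated with the true loadings. By (\ref{eq:sharp}), this weak correlation is enough for the benchmark rate. It is also enough for exact selection.

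\begin{thm}\label{thm:select} (Oracle property of a computed estimator)
Assume (c1)--(c4), with $b\le\lambda_0$ and $\theta_r^2\ge(1+\epsilon)\tau$ for a fixed $\epsilon>0$. Take $\lambda$ as in Theorem \ref{thm:spectral} and a constant $\alpha\ge12/c_-$. There is a constant $c'$, depending only on $\epsilon$ and $\alpha$, such that if $\min_{j\in S}\|\vC_j\|\ge c'\lambda$, then with probability tending to one $J_t=S$ for all $t>\log_2s$. On this event $\hat\vM_{J_t}$ equals the oracle estimator $\hat\vM_S$.
\end{thm}

The signal required of each predictor is $\|\vC_j\|^2\gtrsim rK+\log p$, which does not involve $q$. For comparison, the signal condition of Lian and Ma (2013) corresponds to $\|\vC_j\|^2\gtrsim nq$ in our normalization.

\begin{thm}\label{thm:step} (Error of the stepwise estimator)
Assume (c1)--(c3), $s^*/(s\log n)\to\infty$, and $\|\vM\|\le n^{c_0}$ for a constant $c_0$. Let $t_n=\lceil c_1\log n\rceil$ with $c_1$ a sufficiently large constant. Then
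\[
\|\hat\vM_{\check J}-\vM\|^2=O_p\big(\psi\log n+s\sqrt{Kq\log p\log n}\big).
\]
\end{thm}

By using whichever estimator has the smaller bound, we attain
\begin{equation}\label{eq:rate}
\psi+\min\{r\sqrt{nq},\ s\sqrt{Kq}\}
\end{equation}
in polynomial time, up to logarithmic factors in $n$ and $p$. For bounded $s$ the second term is $O(q+K)$, so the setting of Lian and Ma (2013) has at most a logarithmic gap. We next show that this changes when $s$ diverges.

\section{Lower Bounds for Low-degree Estimators}

\begin{defi}
A statistic has degree at most $D$ if each of its entries is a polynomial of degree at most $D$ in the entries of $\vY$. The coefficients may be arbitrary functions of the design and of the parameters of the prior.
\end{defi}

Polynomials of logarithmic or larger degree are a standard proxy for efficient algorithms, since they approximate spectral methods and many iterative schemes (Schramm and Wein, 2022). The lower bounds need two conditions on the design. Write $\vX=(X_{ij})$.
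\begin{itemize}
\item[(s1)] For a constant $c_2$, we have $|X_{ij}|\le c_2$, and each knot interval contains at most $c_2n/K$ of the points $T_i$.
\item[(s2)] $\|\vX\vX^T/p-\vI\|_\op\to0$.
\end{itemize}
In genetic terms, (s2) says that the subjects are nearly unrelated.

We now construct the prior. Fix an integer $\omega$. Divide the B-splines into consecutive groups of sizes between $\omega$ and $2\omega$, using a single group if $K<2\omega$. Let $g_1,\ldots,g_{K'}$ be the sums within the groups, and set
\[
\Phi_j=\nu^{-1/2}\big(g_k(T_i)X_{ij}\big)_{i\le n,\,k\le K'},\qquad \vH=\frac1p\sum_{j=1}^p\Phi_j\Phi_j^T,
\]
where $\nu$ is chosen so that $\tr\,\vH=1$. Suppose $s\ge r$ and let $s'=\lfloor s/r\rfloor$. Given strengths $\vartheta_1,\ldots,\vartheta_r\ge0$, define
\begin{equation}\label{eq:prior}
\vM=\sum_{i=1}^rN_ia_i^T,\qquad N_i=\frac{\vartheta_i}{\sqrt{s'}}\sum_{t=1}^{s'}\Phi_{j(i,t)}\,\xi_{it}.
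\end{equation}
Here $j(i,t)$ is uniform on $\{1,\ldots,p\}$, $\xi_{it}\sim N(0,\vI_{K'})$ and $a_i\sim N(0,\vI_q/q)$. All of these are independent of each other and of $\vE$. Every realization satisfies (c2) with $b=0$, and $\E\|N_ia_i^T\|^2=\vartheta_i^2$.

\begin{thm}\label{thm:lower} (Low-degree barrier)
Assume (c1), (s1), (s2), $s\ge r$ and $1\le D=o(q)$. For each fixed $\epsilon\in(0,1)$ there are constants $\omega$ and $c_\epsilon>0$, depending only on $\epsilon,m,c_2$, such that the following holds for large $n$ under the prior (\ref{eq:prior}). Let
\[
\mathcal I=\Big\{i:\ \vartheta_i^2\le\min\big\{(1-\epsilon)\sqrt{nq},\ c_\epsilon s'\sqrt{Kq}/D^3\big\}\Big\}.
\]
(a) Every estimator $\hat\vM$ of degree at most $D$ satisfies
\[
\E\|\hat\vM-\vM\|^2\ge\sum_{i\in\mathcal I}\vartheta_i^2-(32rD/\epsilon)^2 .
\]
(b) Let $n_j=\#\{(i,t):i\in\mathcal I,\ j(i,t)=j\}$ count the appearances of predictor $j$ in these factors. Every real statistic $F$ of degree at most $D$ satisfies
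\[
{\rm Cov}(F,n_j)^2\le\frac{s}{p-1}\,{\rm Var}(F)\,{\rm Var}(n_j).
\]
\end{thm}

Part (a) is the counterpart of (\ref{eq:sharp}): the factors below the threshold are lost, however strong the other factors are. Part (b) concerns screening. When $s=o(p)$, no low-degree score has a nonvanishing correlation with membership in those factors, even if the score pools information across all predictors.

Taking $\vartheta_i^2=(1-\epsilon)\tau$ for all $i$ in Theorem \ref{thm:lower}, and letting $\epsilon\downarrow0$ in (\ref{eq:sharp}), gives the exact constant.

\begin{cor}\label{cor:const}
Assume (c1), (c3), (c4), (s1) and (s2), with $b=0$, $1\le D=o(q)$ and
\[
\psi+r^2D^2=o(r\sqrt{nq}),\qquad rD^3\sqrt{n/K}=o(s).
\]
For every sequence of means satisfying (c2), the spectral estimator has loss at most $(1+o_p(1))\,r\sqrt{nq}$. For every $\epsilon\in(0,1)$ there is a prior on such means under which every estimator of degree at most $D$ has expected loss at least $(1-\epsilon-o(1))\,r\sqrt{nq}$. Exhaustive search has loss $o_p(r\sqrt{nq})$.
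\end{cor}

\begin{rmk}
For any $s\ge r$, Theorem \ref{thm:lower} gives a lower bound of order $\min\{r\sqrt{nq},s\sqrt{Kq}/D^3\}$, less $O(r^2D^2)$. Since $r^2\le\psi$, the second term of (\ref{eq:rate}) is necessary at polylogarithmic degree, up to logarithmic factors, whenever it exceeds $\psi$ by more than such factors.
\end{rmk}

Theorem \ref{thm:lower} follows from a general inequality that makes no reference to regression. For a random vector $x$, let $\kappa_k(x)$ be its cumulant tensor of order $k$, so that $\kappa_2(x)$ is its covariance matrix.

\begin{thm}\label{thm:general} (Spiked matrices with dependent coordinates)
Let $u\in\R^n$ and $v\in\R^q$ be independent and centered, with all moments finite. Let $\vY=uv^T+\vE$, where $\vE$ is an independent matrix of independent $N(0,1)$ entries. Let $D\ge1$, $\delta\in(0,1)$ and $\Lambda=3D/\sqrt\delta$. Suppose that for both $x=u$ and $x=v$,
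\begin{equation}\label{eq:cumcond}
\|\kappa_2(x)\|^2+D\|\kappa_2(x)\|_\op^2\le(1-\delta)^2,\qquad
\sum_{k=3}^{D+2}\frac{\Lambda^{k-1}}{(k-1)!}\|\kappa_k(x)\|\le\delta .
\end{equation}
Put $R=2\sqrt{D/\delta}$. If $F$ is a tensor-valued polynomial of degree at most $d\le D$, and $d+i+j\le D+2$, then
\begin{equation}\label{eq:main}
\big|\E\langle F(\vY),u^{\otimes i}\otimes v^{\otimes j}\rangle\big|\le R^{\,i+j}\big(\E\|F(\vY)\|^2\big)^{1/2}.
\end{equation}
In particular, $\E\|F(\vY)-uv^T\|^2\ge\E\|uv^T\|^2-(4D/\delta)^2$ for every matrix-valued $F$ of degree at most $D$.
\end{thm}

The proof integrates by parts in one copy of $u$. The leading term replaces that copy by a copy of $v$ and lowers the degree of $F$ by one. The first condition in (\ref{eq:cumcond}) makes this step a contraction, and it is the source of the exact constant. The second condition controls the remaining terms.

\section{Examples}

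We illustrate the size of the gap with two calculations. Let the $X_{ij}$ be independent random signs, and let the $T_i$ be independent uniform variables, independent of $\vX$. Suppose $p/n\to\infty$ and $Ks^*\log p=o(n)$. Then (s1), (s2) and the eigenvalue bounds in (c3) hold with probability tending to one. This follows from binomial tail bounds and the standard singular value bounds for matrices with independent subGaussian rows (Vershynin, 2012). For (c3) the latter are applied within each knot interval, where only $m$ B-splines are nonzero. In both examples $r=1$, $b=0$ and $p=n^2$.

\subsection{A Linear Model}

Take $K=1$, $q\asymp n^{0.5}$ and $s\asymp n^{0.55}$. Exhaustive search has loss $O_p(n^{0.55}\log n)$. By Corollary \ref{cor:const}, estimators of degree $o(n^{1/60})$ cannot improve on $\sqrt{nq}\asymp n^{0.75}$, and the spectral estimator attains this value with constant one. Thus the gap is already present in ordinary sparse reduced-rank regression with independent predictors.

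\subsection{A Varying-Coefficient Model}

Take $K\asymp n^{0.2}$, $q\asymp n^{0.7}$ and $s\asymp n^{0.5}$, so that $\psi\asymp n^{0.7}$ and $\tau\asymp n^{0.85}$. Draw $\vM$ from (\ref{eq:prior}) with $\vartheta_1^2=\gamma\tau$, where $\gamma>0$ is fixed. By (\ref{eq:design}) below, ${\rm Var}\|N_1\|^2=O(\vartheta_1^4/s+\vartheta_1^4/n)$, so $\theta_1^2=(1+o_p(1))\gamma\tau$. With probability tending to one, the $s$ predictors drawn are distinct and each has $\|\vC_j\|^2\asymp n^{0.35}\gg\lambda_0^2$.

If $\gamma>1$, Theorem \ref{thm:select} shows that the relevant predictors are recovered exactly in polynomial time. If $\gamma<1$ and $\omega$ is large enough, no estimator of degree $o(n^{1/30})$ improves asymptotically on $\hat\vM=0$. Exhaustive search has vanishing relative error in both cases.

\section{Conclusion and Discussion}

Our results identify the level $\sqrt{nq}$, at which a factor becomes visible in the responses alone, as the point where a widely spread sparse factor becomes computable. Above it, one penalized regression gives the rate of exhaustive search. Below it, and under the conditions of Theorem \ref{thm:lower}, neither the predictors nor the sparsity help a low-degree estimator. This suggests that some signal condition is unavoidable when oracle rates are claimed for a practical algorithm with diverging $s$.

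The lower bounds are unconditional statements about the mean squared error of polynomials. They are evidence, and not a proof, that all polynomial-time algorithms fail, and low-degree predictions have known exceptions (Holmgren and Wein, 2021). The matching estimators run in polynomial time but are not themselves polynomials. They use the noise level and a bound on the rank, and the stepwise estimator also uses $s$.

A known error covariance can be removed by whitening. An unknown one can mask the factors in $\vY^T\vY$, and we do not know the threshold in that case. The logarithmic factors in the term $s\sqrt{Kq}$ also remain open.

\section*{Appendix A: Proofs of Theorems \ref{thm:spectral}, \ref{thm:select} and \ref{thm:step}}

In this appendix $c$ denotes a positive constant that may change from line to line, and ``w.h.p.'' means with probability tending to one. We use Gaussian concentration for Lipschitz functions. We also use the following facts about an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ (Davidson and Szarek, 2001). Its expected operator norm is at most $\sqrt{n_1}+\sqrt{n_2}$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.

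Write $\|\Delta\|_1=\sum_j\|\Delta_j\|$ for a matrix $\Delta$ with $p$ blocks. Sort the blocks by decreasing norm and cut them into batches of size $s^*$. The norms of the batches after the first sum to at most $\|\Delta\|_1/\sqrt{s^*}$. Hence (c3) gives
\begin{equation}\label{eq:re}
\|\vZ\Delta\|\ge\sqrt{c_-}\,\|\Delta\|-2\sqrt{c_+/s^*}\,\|\Delta\|_1 .
\end{equation}

Let $\vU$ be a nonrandom $n\times r$ matrix with orthonormal columns whose span contains the columns of $\vM$. Define
\[
\vG=\vU^T\vE,\qquad\tilde\vM=\vU^T\vM+\vG,\qquad\vE_\perp=(\vI-\vU\vU^T)\vE,\qquad\vW=(\vE_\perp^T\vE_\perp-n\vI)/\tau .
\]
Then $\tilde\vM$ and $\vE_\perp$ are independent, and
\begin{equation}\label{eq:split}
\vY=\vU\tilde\vM+\vE_\perp,\qquad\vY^T\vY=\tilde\vM^T\tilde\vM+\tau\vW+n\vI .
\end{equation}
We have $\|\vG\|^2\le c\psi$ w.h.p., $\|\vG\|_\op=O_p(\sqrt q)$ and $\|\vW\|_\op=O_p(1)$. Under (c4), $\|\vW\|_\op\le2+o_p(1)$. Let $\vU\tilde\vM=\tilde\vU\tilde\Theta\vV^T$ be a singular value decomposition determined by $\tilde\vM$, where $\tilde\Theta={\rm diag}(\tilde\theta_1,\ldots,\tilde\theta_r)$ is in decreasing order. Put $\hat\vP=\hat\vA\hat\vA^T$.

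\begin{lem}\label{lem:refit}
W.h.p., simultaneously for all $J$,
\[
\|\hat\vM_J-\vM\|\le\|\vP_J^\perp\vM\|+c\big(\sqrt{rq}+\lambda_0\sqrt{|J|}\big).
\]
Moreover, least squares over all matrices of rank at most $r$ with at most $s$ nonzero blocks has loss $O_p(\psi)$.
\end{lem}
\textbf{Proof.} Let $\zeta_J$ be the supremum of $\langle\vP_J\vE,\Delta\rangle$ over matrices $\Delta$ of norm one and rank at most $2r$. It is a 1-Lipschitz function of $\vE$, with mean at most $\sqrt{2r}(\sqrt q+\sqrt{|J|K})$. It exceeds its mean by $2\sqrt{|J|\log p}$ with probability at most $p^{-2|J|}$. These probabilities sum to $o(1)$ over nonempty $J$.

Since $\vP_J\vM$ has rank at most $r$, we have $\|\vP_J\vY-\hat\vM_J\|\le\|\vP_J\vY-\vP_J\vM\|$. Expanding the squares gives $\|\hat\vM_J-\vP_J\vM\|\le2\zeta_J$, which proves the first claim. In the same way, the constrained least squares fit is within $2b+2\max_{|J|\le2s}\zeta_J$ of $\vZ\vC$. \hfill$\Box$

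\medskip
The next lemma shows that estimating $\hat\vA$ from the same data does not inflate the noise in Step 2.

\begin{lem}\label{lem:noise}
For any collection of at most $2p$ nonrandom $n\times K$ matrices $\vL_j$, w.h.p.\ $\|\vL_j^T\vE_\perp\hat\vA\|\le c\lambda_0\|\vL_j\|_\op$ for all $j$.
\end{lem}
\textbf{Proof.} Condition on $(\tilde\vM,\vW)$. By (\ref{eq:split}) this fixes $\hat\vA$ and the Gram matrix $\Sigma$ of $\vE_\perp\hat\vA$. The conditional law of $\vE_\perp$ is invariant under orthogonal transformations of the complement of the span of $\vU$. Thus $\vE_\perp\hat\vA$ has the law of $\Gamma(\Gamma^T\Gamma)^{-1/2}\Sigma^{1/2}$, where the $r$ columns of $\Gamma$ are independent standard Gaussian vectors in that complement.

Since $r\le q\le n/4$, w.h.p.\ $\|(\Gamma^T\Gamma)^{-1/2}\Sigma^{1/2}\|_\op\le c$. Finally, $\|\vL_j^T\Gamma\|$ has mean at most $\sqrt{rK}\|\vL_j\|_\op$ and Lipschitz constant at most $\|\vL_j\|_\op$. A union bound completes the proof. \hfill$\Box$

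\begin{lem}\label{lem:lasso}
W.h.p., $\|\vP_{\hat J}^\perp\vU\tilde\vM\hat\vA\|^2\le c\psi$ and $|\hat J|\lambda_0^2\le c\psi$.
\end{lem}
\textbf{Proof.} Write $\vY\hat\vA=\vZ\vC\hat\vA+\vE_0+\vE_\perp\hat\vA$, where $\vE_0=(\vM-\vZ\vC+\vU\vG)\hat\vA$. W.h.p.\ $\|\vE_0\|^2\le c\psi$, and $\max_j\|\vZ_j^T\vE_\perp\hat\vA\|\le\lambda/2$ by Lemma \ref{lem:noise}. Let $\Delta=\hat\vB-\vC\hat\vA$. Comparing the criterion at $\hat\vB$ and at $\vC\hat\vA$ gives
\[
\tfrac14\|\vZ\Delta\|^2+\tfrac\lambda2\|\Delta\|_1\le\|\vE_0\|^2+2\lambda\sqrt s\,\|\Delta\| .
\]
Bound $\|\Delta\|$ by (\ref{eq:re}). Since $s/s^*\to0$, the resulting multiple of $\|\Delta\|_1$ is absorbed on the left, and we get $\|\vZ\Delta\|^2\le c(\|\vE_0\|^2+s\lambda^2)\le c\psi$. Therefore $\vZ\hat\vB-\vU\tilde\vM\hat\vA=\vZ\Delta-\vE_0$ has squared norm at most $c\psi$. As $\vP_{\hat J}^\perp\vZ\hat\vB=0$, the first claim follows.

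The optimality conditions give $\|\vZ_j^T(\vZ\Delta-\vE_0)\|\ge\lambda/2$ for $j\in\hat J$. By (c3), $\min(|\hat J|,s^*)\lambda^2/4\le c\psi$. Since $s^*\lambda_0^2/\psi\to\infty$, the minimum equals $|\hat J|$. \hfill$\Box$

\medskip
The following is a form of the phase transition of Baik, Ben Arous and P\'ech\'e (2005); see Feldman (2023) for extreme aspect ratios. We use the resolvent method, as in Benaych-Georges and Nadakuditi (2011). We give a proof because the number of spikes may diverge and their sizes are unrestricted.

\begin{lem}\label{lem:bbp}
Assume (c4) and fix $\rho_0>1$. Let $\Pi$ be the diagonal matrix with entries $1\{\tilde\theta_i^2\ge\rho_0\tau\}$. Then
\[
\vV^T\hat\vP\vV\succeq(1-\rho_0^{-2})\,\Pi-o_p(1)\,\vI .
\]
\end{lem}
\textbf{Proof.} Since $q\to\infty$ and $q/n\to0$, the spectral distribution of $\vW$ converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). So for nonreal $z$, $q^{-1}\tr(z-\vW)^{-1}\to h(z)$ in probability, where $h(z)$ is the root of $h+1/h=z$ with $|h|<1$.

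The law of $\vW$ is orthogonally invariant, and $\vV$ is independent of $\vW$. Concentration on the sphere, with a union bound over a net of the unit sphere of $\R^r$, gives
\[
\|\vV^T(z-\vW)^{-1}\vV-h(z)\vI\|_\op=O_p(\sqrt{r/q})+o_p(1)=o_p(1).
\]
Put $\rho_i=\tilde\theta_i^2/\tau$ and $\tilde\vW=(\vY^T\vY-n\vI)/\tau=\vW+\vV{\rm diag}(\rho_i)\vV^T$. By the Woodbury identity,
\[
\vV^T(z-\tilde\vW)^{-1}\vV=\Big(\{\vV^T(z-\vW)^{-1}\vV\}^{-1}-{\rm diag}(\rho_i)\Big)^{-1}={\rm diag}\Big(\frac1{1/h(z)-\rho_i}\Big)+o_p(1).
\]
The error is in operator norm. It is uniform in the $\rho_i$, because $|1/h(z)-\rho|\ge|{\rm Im}(1/h(z))|>0$ for all real $\rho$.

The function $1/(1/h(z)-\rho)=1/(z-\rho-h(z))$ equals $\int(z-x)^{-1}\mu_\rho(dx)$ for a probability measure $\mu_\rho$. For $\rho>1$ it has a pole at $\rho+1/\rho$ with residue $1-\rho^{-2}$, so $\mu_\rho$ has an atom of that mass there. The functions $x\mapsto(z-x)^{-1}$ span a dense subspace of $C_0(\R)$. Hence for each $\phi\in C_0(\R)$,
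\[
\vV^T\phi(\tilde\vW)\vV={\rm diag}\Big(\int\phi\,d\mu_{\rho_i}\Big)+o_p(1).
\]
Choose $0\le\phi\le1$ equal to one on a neighborhood of $[-2,2]$ and equal to zero on $[\rho_0+1/\rho_0,\infty)$. By interlacing, all but the $r$ largest eigenvalues of $\tilde\vW$ lie in $[-\|\vW\|_\op,\|\vW\|_\op]$. So $\vI-\hat\vP\preceq\phi(\tilde\vW)$ w.h.p. Finally, $\int\phi\,d\mu_\rho$ is at most one for all $\rho$, and at most $\rho_0^{-2}$ for $\rho\ge\rho_0$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:spectral}.} By Lemmas \ref{lem:refit} and \ref{lem:lasso}, and since $\|\vU\tilde\vM-\vM\|=\|\vG\|$,
\begin{equation}\label{eq:reduce}
\|\hat\vM_{\hat J}-\vM\|\le\|\vP_{\hat J}^\perp\vU\tilde\vM\|+O_p(\sqrt\psi).
\end{equation}
The definition of $\hat\vA$ gives $\tr(\vY^T\vY\hat\vP)\ge\tr(\vY^T\vY\vV\vV^T)$. By (\ref{eq:split}) this implies $\|\tilde\vM(\vI-\hat\vP)\|^2\le2r\tau\|\vW\|_\op$. Together with Lemma \ref{lem:lasso}, this proves (\ref{eq:crude}).

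For (\ref{eq:sharp}), take $\rho_0=1+\epsilon/2$. Let $\Xi=\tilde\Theta\tilde\vU^T\vP_{\hat J}^\perp\tilde\vU\tilde\Theta$. This matrix is positive semidefinite, $\Xi_{ii}\le\tilde\theta_i^2$, and $\tr\,\Xi=\|\vP_{\hat J}^\perp\vU\tilde\vM\|^2$. Lemmas \ref{lem:lasso} and \ref{lem:bbp} give, w.h.p.,
\[
c\psi\ge\tr(\Xi\,\vV^T\hat\vP\vV)\ge(1-\rho_0^{-2})\,\tr(\Xi\Pi)-o_p(1)\,\tr\,\Xi .
\]
Therefore
\[
\tr\,\Xi\le(1+o_p(1))\sum_{i:\ \tilde\theta_i^2<\rho_0\tau}\tilde\theta_i^2+O_p(\psi).
\]
By Weyl's inequality, $\max_i|\tilde\theta_i-\theta_i|\le\|\vG\|_\op=O_p(\sqrt q)=o_p(\sqrt\tau)$. So w.h.p.\ every index in the last sum has $\theta_i^2\le(1+\epsilon)\tau$. Replacing $\tilde\theta_i$ by $\theta_i$ changes the square root of that sum by $O_p(\sqrt{rq})$. Now (\ref{eq:sharp}) follows from (\ref{eq:reduce}). \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:select}.} Take $\vU$ from the singular value decomposition $\vM=\vU\Theta\vV_0^T$. The singular values of $\Theta^{-1}\tilde\vM=\vV_0^T+\Theta^{-1}\vG$ are $1+o_p(1)$. With $\rho_0=1+\epsilon/2$ we have $\Pi=\vI$ w.h.p. By Lemma \ref{lem:bbp}, the $r\times r$ matrix $\Theta^{-1}\tilde\vM\hat\vA=(\Theta^{-1}\tilde\vM\vV)(\vV^T\hat\vA)$ then has singular values in $[c'',2]$, where $c''>0$ depends only on $\epsilon$.

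Put $\Omega=\vV_0\Theta^{-1}\tilde\vM\hat\vA$. Then $\vM\Omega=\vU\tilde\vM\hat\vA$, and since the rows of $\vC$ lie in the span of $\vV_0$,
\[
\vY\hat\vA=\vZ\vC\Omega+(\vM-\vZ\vC)\Omega+\vE_\perp\hat\vA,\qquad\|\vC_j\Omega\|\ge c''\|\vC_j\|,\qquad\|(\vM-\vZ\vC)\Omega\|\le2\lambda_0 .
\]
Let $\vB^\circ$ be the least squares coefficient of $\vY\hat\vA$ on the blocks in $S$, extended by zero. Apply Lemma \ref{lem:noise} to the matrices $\vP_S^\perp\vZ_j$ and to the column blocks of $\vZ_S(\vZ_S^T\vZ_S)^{-1}$. For $c_\lambda$ large, w.h.p.,
\[
\max_j\|\vZ_j^T(\vY\hat\vA-\vZ\vB^\circ)\|\le\lambda/2,\qquad\max_j\|\vB_j^\circ-\vC_j\Omega\|\le\lambda .
\]
With $c'=(2\alpha+1)/c''$, it follows that $\|\vB_j^\circ\|\ge2\alpha\lambda$ for all $j\in S$.

Let $d_t$ be the size of the symmetric difference of $J_t$ and $S$, so $d_0\le s$. Suppose $d_{t-1}\le s$, and let $\Delta$ be the solution at stage $t$ minus $\vB^\circ$. The residual of $\vB^\circ$ is orthogonal to $\vZ_S$, so comparing criteria gives
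\[
\tfrac12\|\vZ\Delta\|^2+\tfrac\lambda2\sum_{j\notin S}\|\Delta_j\|\le\lambda\sqrt{d_{t-1}}\,\|\Delta\| .
\]
Thus $\|\Delta\|_1\le3\sqrt s\|\Delta\|$, and (\ref{eq:re}) gives $\|\vZ\Delta\|^2\ge c_-\|\Delta\|^2/4$ for large $n$. Hence $\|\Delta\|\le8\lambda\sqrt{d_{t-1}}/c_-$. Every predictor misclassified by $J_t$ has $\|\Delta_j\|\ge\alpha\lambda$. So $d_t\le64\,d_{t-1}/(\alpha c_-)^2\le d_{t-1}/2$, and $d_t=0$ for $t>\log_2s$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:step}.} Let $\chi=c_+/c_-$. For disjoint sets $J$ and $I$ with $|J|\le st_n$ and $|I|=s$, put $\vQ=\sum_{j\in I}(\vP_{J\cup\{j\}}-\vP_J)$. By (c3), the Gram matrices of $\vP_J^\perp\vZ_I$ and of each $\vP_J^\perp\vZ_j$, $j\in I$, have eigenvalues in $[c_-,c_+]$. Hence $\tr\,\vQ=sK$ and
\begin{equation}\label{eq:Q}
\chi^{-1}(\vP_{J\cup I}-\vP_J)\preceq\vQ\preceq\chi(\vP_{J\cup I}-\vP_J).
\end{equation}
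Define $\gamma(I)=\tr(\vM^T\vQ\vM)$ and $\hat\gamma(I)=\tr(\vY^T\vQ\vY)-sKq$. Their difference is the sum of two terms. One is a centered Gaussian variable with variance at most $4\chi\gamma(I)$. The other is a centered Gaussian quadratic form, whose matrix has operator norm at most $\chi$ and squared norm at most $\chi sKq$.

By Laurent and Massart (2000), the quadratic form exceeds $2\sqrt{\chi sKqx}+2\chi x$ in absolute value with probability at most $2e^{-x}$. Take $x=3s(t_n+1)\log p$ and $\zeta=\sqrt{sKqx}+x$. A union bound shows that w.h.p., for all such $J$ and $I$,
\[
|\hat\gamma(I)-\gamma(I)|\le\gamma(I)/2+c\zeta .
\]

Let $J$ be the set after round $t$, and let $e_t=\|\vP_J^\perp\vM\|^2$. The next batch $\hat I$ maximizes $\hat\gamma$. Compare it with a batch $I\supseteq S\setminus J$, for which (\ref{eq:Q}) gives $\gamma(I)\ge(e_t-b^2)/\chi$. We obtain $\gamma(\hat I)\ge\gamma(I)/3-c\zeta$, and by (\ref{eq:Q}) again,
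\[
e_t-e_{t+1}\ge\gamma(\hat I)/\chi\ge(e_t-b^2)/(3\chi^2)-c\zeta .
\]
Since $e_0\le n^{2c_0}$, this gives $e_{t_n}\le1+b^2+c\zeta$ when $c_1$ is large. Lemma \ref{lem:refit}, with $|\check J|=st_n$, completes the proof. \hfill$\Box$

\section*{Appendix B: Proofs of Theorems \ref{thm:lower} and \ref{thm:general}}

For a tensor-valued polynomial $F$, write $\|F\|_2^2=\E\|F(\vY)\|^2$. Let $\partial_{kl}$ denote differentiation with respect to $Y_{kl}$, and let $\nabla^eF$ be the tensor of all derivatives of order $e$.

We use the classical cumulant expansion (Barbour, 1986; Khorunzhy, Khoruzhenko and Pastur, 1996). Let $y$ be a random variable and $u$ a random vector, with all moments finite, and let $G$ be a polynomial. Then
\begin{equation}\label{eq:cumexp}
\E[yG(u)]=\sum_{t\ge0}\frac1{t!}\big\langle\kappa(y,u^{(t)}),\E\nabla^tG(u)\big\rangle,
\end{equation}
where $\kappa(y,u^{(t)})$ is the tensor of joint cumulants of $y$ and $t$ coordinates of $u$. To verify it, compare coefficients of $z$ in the identity of formal power series
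\[
\E[ye^{z^Tu}]=\E[e^{z^Tu}]\cdot\frac{\partial}{\partial z_0}\log\E e^{z_0y+z^Tu}\Big|_{z_0=0}.
\]

\begin{lem}\label{lem:div}
Let $\vY=uv^T+\vE$ as in Theorem \ref{thm:general}, and let $F$ have degree at most $D$.

(a) $\|\nabla^eF\|_2\le D^{e/2}\|F\|_2$.

(b) Suppose the first index $k$ of $F=(F_k)$ ranges over $1,\ldots,n$. For a symmetric $n\times n$ matrix $\Gamma$, define $G=(G_l)_{l\le q}$ by $G_l=\sum_{k,k'}\Gamma_{kk'}\partial_{k'l}F_k$. Then
\[
\|G\|_2^2\le(\|\Gamma\|^2+D\|\Gamma\|_\op^2)\,\|F\|_2^2 .
\]
\end{lem}
\textbf{Proof.} It suffices to prove the squared inequalities conditionally on $(u,v)$. Then $F$ is a polynomial of degree at most $D$ in the Gaussian matrix $\vE$. Its Hermite expansion gives $\|\nabla F\|_2^2\le D\|F\|_2^2$, and (a) follows by iteration.

For (b), we may assume that each $F_k$ is scalar, since any further indices can be summed over. After a rotation we may also assume $\Gamma={\rm diag}(\gamma_k)$. Put $A_k=\sum_l(E_{kl}G_l-\partial_{kl}G_l)$. Gaussian integration by parts gives
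\[
\|G\|_2^2=\sum_{k,l}\gamma_k\,\E[G_l\,\partial_{kl}F_k]=\sum_k\gamma_k\,\E[F_kA_k],
\]
and also
\[
\E A_k^2=\|G\|_2^2+\sum_{l,l'}\E[\partial_{kl}G_{l'}\,\partial_{kl'}G_l]\le\|G\|_2^2+\sum_{l,l'}\E(\partial_{kl}G_{l'})^2 .
\]
By (a), $\sum_k\gamma_k^2\,\E A_k^2\le(\|\Gamma\|^2+D\|\Gamma\|_\op^2)\|G\|_2^2$. The Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:general}.} Let $\ell=i+j$. We prove (\ref{eq:main}) by induction on $d+\ell$. For $\ell=0$ it is the Cauchy--Schwarz inequality. Let $\ell\ge1$ and $\|F\|_2=1$. The assumptions are unchanged by transposing $\vY$, so we may suppose $i\ge1$. Write
\[
\langle F(\vY),u^{\otimes i}\otimes v^{\otimes j}\rangle=\sum_ku_k\,\big\langle F_k(uv^T+\vE),\,u^{\otimes(i-1)}\otimes v^{\otimes j}\big\rangle .
\]
Apply (\ref{eq:cumexp}) with $y=u_k$, conditionally on $(v,\vE)$.

Consider the term of order $t$. By the Leibniz rule, some number $h$ of the $t$ derivatives fall on distinct copies of $u$ and remove them. The other $e=t-h$ fall on $F$. Each of these creates a copy of $v$, because $\partial F/\partial u_{k'}=\sum_lv_l\,\partial_{k'l}F$. A given set of $h$ copies arises in $t!/e!$ ways, and these contribute equally since cumulant tensors are symmetric.

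The expectation is therefore a sum, over $h\le i-1$ and $e\le d$, of $\binom{i-1}{h}$ terms of the form
\[
\frac1{e!}\,\E\big\langle F'(\vY),\,u^{\otimes(i-1-h)}\otimes v^{\otimes(j+e)}\big\rangle .
\]
Here $F'$ is obtained by contracting $\nabla^eF$ with all the indices of $\kappa_{h+e+1}(u)$. One index is contracted with $k$, another $h$ with the indices of the removed copies, and the last $e$ with the row indices of the derivatives. Thus $F'$ is a polynomial in $\vY$ alone, of degree at most $d-e$. By Cauchy--Schwarz and Lemma \ref{lem:div}(a),
\[
\|F'\|_2\le D^{e/2}\|\kappa_{h+e+1}(u)\| .
\]
The degree plus the number of copies is now at most $d+\ell-1-h$. So the induction hypothesis applies and bounds the term by $R^{\,\ell-1-h+e}\|F'\|_2/e!$. There are four cases, in which we use $i-1\le D+1\le2D$.

\begin{itemize}
\item The term $(h,e)=(0,0)$ vanishes, because $u$ is centered.
\item For $(h,e)=(0,1)$, Lemma \ref{lem:div}(b) and (\ref{eq:cumcond}) give the better bound $\|F'\|_2\le1-\delta$. The contribution is at most $(1-\delta)R^\ell$.
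\item For $(h,e)=(1,0)$, the contribution is at most $2DR^{\ell-2}=\delta R^\ell/2$.
\item The terms with $t=h+e\ge2$ contribute at most
\[
R^{\ell-1}\sum_{t=2}^{D+1}\frac{\|\kappa_{t+1}(u)\|}{t!}\Big(\frac{2D}R+\sqrt D\,R\Big)^t\le\delta R^{\ell-1}\le\frac{\delta R^\ell}2,
\]
because $2D/R+\sqrt DR\le\Lambda$ and $R\ge2$.
\end{itemize}
The total is at most $R^\ell$, which proves (\ref{eq:main}). Taking $i=j=1$ gives, for any $F$ of degree at most $D$,
\[
\E\|F-uv^T\|^2\ge\E\|uv^T\|^2+\|F\|_2^2-2R^2\|F\|_2\ge\E\|uv^T\|^2-R^4 .
\]
This is the last assertion. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.} Here the constants $c$ may depend on $\epsilon$, $m$ and $c_2$.

\emph{Step 1: the design.} We show that for $\omega$ and $n$ large,
\begin{equation}\label{eq:design}
\|\vH\|^2\le\|\vH\|_\op\le\frac{1+\epsilon}n,\qquad\max_j\|\Phi_j\|_\op^2\le\frac cK,\qquad\max_{j,j'}\|\Phi_j^T\Phi_{j'}\|\le\frac c{\sqrt K}.
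\end{equation}
The functions $g_k$ are nonnegative and sum to one. So $g=(g_k)$ satisfies $\|g(t)\|\le1$, with equality on every knot interval whose $m$ active B-splines lie in one group. At most $mK/\omega$ intervals are exceptional, and they contain at most $c_2mn/\omega$ design points.

The matrix $\nu\vH$ is the entrywise product of $\vX\vX^T/p$ and the Gram matrix of the vectors $g(T_i)$. By (s2), its trace satisfies $\nu\ge(1-o(1))(1-c_2m/\omega)n$. By (s2) and the Schur product theorem, $\nu\vH\preceq(1+o(1))\vI$. Since $\tr\,\vH=1$, the first claim follows for $\omega$ large.

Next, $(g(t)^Tx)^2\le\sum_kg_k(t)x_k^2$ by Jensen's inequality, and each $g_k$ is supported on at most $2\omega+m$ intervals. With (s1) this gives the second claim. The third follows because $K'\le K$.

\emph{Step 2: the covariances.} Fix $i\in\mathcal I$. Put $\delta=\epsilon/8$ and $\sigma^2=(1-\delta)/\sqrt{q+D}$. Write $N_ia_i^T=uv^T$ with $v=\sigma\sqrt q\,a_i$ and $u=N_i/(\sigma\sqrt q)$. Then $v\sim N(0,\sigma^2\vI)$ satisfies (\ref{eq:cumcond}).

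We have $\kappa_2(u)=\vartheta_i^2\vH/(\sigma^2q)$. Using (\ref{eq:design}), $D=o(q)$ and $\vartheta_i^2\le(1-\epsilon)\sqrt{nq}$, we get
\[
\big(\|\kappa_2(u)\|^2+D\|\kappa_2(u)\|_\op^2\big)^{1/2}\le(1+o(1))\frac{(1-\epsilon)\sqrt{1+\epsilon}}{1-\delta}\le1-\delta
\]
for large $n$, because $(1-\epsilon)\sqrt{1+\epsilon}\le1-\epsilon/2<(1-\delta)^2$.

\emph{Step 3: the higher cumulants.} The vector $u$ is a sum of $s'$ independent copies of $w=\sqrt\mu\,\Phi_\iota\xi$, where $\iota$ is uniform, $\xi$ is standard Gaussian and $\mu=\vartheta_i^2/(s'\sigma^2q)$. Put $\eta=\mu\max_{j,j'}\|\Phi_j^T\Phi_{j'}\|$. Since $\sigma^2q\ge\sqrt q/2$, (\ref{eq:design}) and the definition of $\mathcal I$ give $\eta\le c\,c_\epsilon/D^3$. Hence $\eta\Lambda^3$ can be made as small as we wish by the choice of $c_\epsilon$.

Let $w'$ be an independent copy of $w$, so that $\|\E w^{\otimes k}\|^2=\E(w^Tw')^k$. The odd moments of $w$ vanish. Given $(\iota,\iota')$, the variable $w^Tw'$ is a Gaussian polynomial of degree two with second moment $\mu^2\|\Phi_\iota^T\Phi_{\iota'}\|^2$. For even $k$, Gaussian hypercontractivity therefore gives
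\begin{equation}\label{eq:hyper}
\E[(w^Tw')^k\mid\iota,\iota']\le\big(k\mu\|\Phi_\iota^T\Phi_{\iota'}\|\big)^k\le(k\eta)^k .
\end{equation}
Moreover, $\E\|\Phi_\iota^T\Phi_{\iota'}\|^2=\|\vH\|^2$ and $s'\mu\|\vH\|=\|\kappa_2(u)\|\le1$. The first inequality in (\ref{eq:hyper}) then yields
\[
s'\,\|\E w^{\otimes k}\|\le k^{k/2}\eta^{(k-2)/2}.
\]

The moment-cumulant formula writes $\kappa_k(w)$ as a sum, over partitions of $\{1,\ldots,k\}$, of tensor products of moments. The absolute values of its coefficients sum to at most $k^k$, and only partitions with even parts contribute. By Lyapunov's inequality for $w^Tw'$, each product has norm at most $\|\E w^{\otimes k}\|$. Since $\kappa_k(u)=s'\kappa_k(w)$, we obtain $\|\kappa_k(u)\|\le k^{3k/2}\eta^{(k-2)/2}$ for even $k$, and $\kappa_k(u)=0$ for odd $k$.

Now use $k^k/(k-1)!\le ke^k$ and $k\le D+2\le\Lambda$. This gives
\[
\sum_{k=3}^{D+2}\frac{\Lambda^{k-1}}{(k-1)!}\|\kappa_k(u)\|\le\sum_{k=4}^{D+2}k^2e^k\Lambda\,(k\eta\Lambda^2)^{(k-2)/2}\le\sum_{k\ge4}k^3e^k(\eta\Lambda^3)^{(k-2)/2}\le\delta
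\]
when $c_\epsilon$ is small. So Theorem \ref{thm:general} applies to each factor in $\mathcal I$, with $R^2=32D/\epsilon$.

\emph{Step 4: proof of (a).} Put $F=\hat\vM-\sum_{i\notin\mathcal I}N_ia_i^T$. Fix $i\in\mathcal I$ and condition on all the other factors. Then $F$ is a polynomial of degree at most $D$ in $N_ia_i^T+\vE$. By (\ref{eq:main}) and Jensen's inequality, $\E\langle F,N_ia_i^T\rangle\le R^2\|F\|_2$, where $\|F\|_2^2=\E\|F\|^2$. The factors are independent and centered, so
\[
\E\|\hat\vM-\vM\|^2\ge\|F\|_2^2-2rR^2\|F\|_2+\sum_{i\in\mathcal I}\vartheta_i^2\ge\sum_{i\in\mathcal I}\vartheta_i^2-r^2R^4 .
\]

\emph{Step 5: proof of (b).} We may assume $\E F=0$. Fix $i\in\mathcal I$ and let $y=\#\{t:j(i,t)=j\}$. Then $\kappa(y,u^{(t)})=s'\kappa(1\{\iota=j\},w^{(t)})$. In the moment-cumulant formula, the part containing the indicator contributes $1/p$ times a moment of $w$ conditional on $\iota=j$. By (\ref{eq:hyper}), every moment of $w$ of order $k\le t$, conditional or not, has norm at most $(t\eta)^{k/2}$. Hence
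\[
\|\kappa(y,u^{(t)})\|\le\frac{s'}p\,(t+1)^{t+1}(t\eta)^{t/2}.
\]

Condition on the other factors, which are independent of $y$, and apply (\ref{eq:cumexp}) to $\E[(y-\E y)F]$. The term $t=0$ vanishes. For $1\le t\le D$, the term of order $t$ is $\E\langle F',v^{\otimes t}\rangle/t!$, where $F'$ is the contraction of $\nabla^tF$ with $\kappa(y,u^{(t)})$ and has degree at most $D-t$. Apply (\ref{eq:main}) and Lemma \ref{lem:div}(a), and then average over the other factors. Since $\sqrt DR\le\Lambda$ and $t\le\Lambda$,
\[
|{\rm Cov}(F,y)|\le\frac{s'}p\,\|F\|_2\sum_{t\ge1}(t+1)e^{t+1}(\eta\Lambda^3)^{t/2}\le\frac{s'}p\,\|F\|_2
\]
when $c_\epsilon$ is small. Summing over $i\in\mathcal I$ gives $|{\rm Cov}(F,n_j)|\le|\mathcal I|s'\|F\|_2/p$. Finally, ${\rm Var}(n_j)=|\mathcal I|s'(p-1)/p^2$ and $|\mathcal I|s'\le s$, which proves (b). \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
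\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Annals of Probability} 16.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33.
\item Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probability Theory and Related Fields} 72.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Advances in Mathematics} 227.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.
\item Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Annals of Statistics} 40.
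\item Chen, L. and Huang, J. Z. (2012). Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. \emph{Journal of the American Statistical Association} 107.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland.
\item Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Foundations of Computational Mathematics} 24.
\item Feldman, M. J. (2023). Spiked singular values and vectors under extreme aspect ratios. \emph{Journal of Multivariate Analysis} 196.
\item Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Annals of Statistics} 45.
\item He, K., Lian, H., Ma, S. and Huang, J. Z. (2018). Dimensionality reduction and variable selection in multivariate varying-coefficient models with a large number of covariates. \emph{Journal of the American Statistical Association} 113.
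\item Holmgren, J. and Wein, A. S. (2021). Counterexamples to the low-degree conjecture. \emph{Innovations in Theoretical Computer Science}.
\item Khorunzhy, A. M., Khoruzhenko, B. A. and Pastur, L. A. (1996). Asymptotic properties of large random matrices with independent entries. \emph{Journal of Mathematical Physics} 37.
\item Laha, N. and Mukherjee, R. (2023). On support recovery with sparse CCA: information theoretic and computational limits. \emph{IEEE Transactions on Information Theory} 69.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28.
\item Lian, H. and Ma, S. (2013). Reduced-rank regression in sparse multivariate varying-coefficient models with high-dimensional covariates. arXiv:1309.6058.
\item Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statistica Sinica} 30.
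\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Annals of Statistics} 43.
\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50.
\item She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika} 104.
\item Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{Symposium on Theory of Computing}.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.
\item Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{Journal of the American Statistical Association} 104.
\item Yu, M., Gupta, V. and Kolar, M. (2020). Recovery of simultaneous low rank and two-way sparse coefficient matrices, a nonconvex approach. \emph{Electronic Journal of Statistics} 14.
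\item Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. \emph{Annals of Statistics} 36.
\item Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.
\end{list}}

\end{document}
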